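# APUB CERTIFICATES WITH FINITE ENSEMBLES AND SINGULAR MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Average Percentile Upper Bound (APUB) optimization returns a decision and an upper bound on its expected cost. The existing coverage theorem for parametric APUB needs infinitely many bootstrap fits, a regular estimator and a unique optimum. We first find the exact limiting coverage of finite ensembles. At level $\gamma$, a fixed ensemble is asymptotically valid if and only if it has at least $\gamma/(1-\gamma)$ members. From $4/(1-\gamma)$ members onward, validity survives any data-dependent choice of ensemble size. We then show that redundant mixture components can make coverage exponentially small in the number of products, and we construct an anchored ensemble that repairs this failure. Its asymptotic coverage is uniform over the model and simultaneous over decisions and ensemble sizes, without identifiability or uniqueness. In analytic models with a well-separated optimum, it matches ideal APUB to first order at regular points. It also attains the one-sided efficiency bound at singular points whose tangent cone is a finite-dimensional convex cone of scores.

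## 1 INTRODUCTION

A planner who fits a demand mixture to a small sample makes two practical compromises. The bootstrap is stopped once its output looks stable, and the mixture is given enough components to be safe, possibly more than the market contains. A cost certificate should remain trustworthy after both choices.

Anonymous (2026) develops parametric APUB, which averages the upper percentiles of bootstrap-fitted expected costs. Theorem 2 of that paper shows that the optimized objective covers the true cost of the selected decision with limiting probability $\Phi(\kappa_\gamma)>\gamma$, where $\kappa_\gamma=\phi(\Phi^{-1}(\gamma))/(1-\gamma)$. The theorem concerns the ideal bootstrap law at one fixed population, with a unique optimum and asymptotically normal fitted costs. The paper names finite ensembles and nonregular fitting as open tasks. We address both.

**Coverage of the computed ensemble.** For the unchanged procedure, Theorem 1 gives the limiting probability that the certificates at a prescribed set of ensemble sizes are all correct. Theorem 2 evaluates this probability. Four fits in the averaged tail suffice at every level, whatever the stopping rule.

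**Coverage without regularity.** Proposition 2 shows that the original certificate can fail badly under nonregular fitting. We therefore change how the certificate is computed, while leaving the choice of decision free. Theorem 3 proves uniform coverage. Theorems 4 and 5 bound the excess of the certificate over the true cost from above and below.

**Gains and scope.** Theorem 1 replaces the earlier Wasserstein hypothesis by weak convergence at one decision. It does, however, require equicontinuity of the bootstrap cost process rather than of the original one. Theorem 3 needs neither condition. All coverage results are asymptotic and assume a correctly specified family. The anchored construction involves global optimization over the model, and we make no claim about its computational cost.

## 2 RELATED WORK

**Upper-bound optimization.** Liu et al. (2026) introduce nonparametric APUB. Their coverage statement, like that of Anonymous (2026), concerns the ideal objective. The finite-ensemble theorem of the latter paper controls simulation error only.

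**Few or sequentially generated resamples.** Percentile bounds can be valid with a fixed number of resamples (Hall, 1986; Paul & Kuchibhotla, 2026), as can cheap bootstrap intervals (Lam, 2022; He et al., 2026). Theorem 2(a) extends the classical percentile threshold to optimized upper averages. Sequential Monte Carlo tests allow early stopping through purpose-built statistics (Besag & Clifford, 1991; Fischer & Ramdas, 2025). We show that APUB tolerates stopping without modification. The proof uses the reverse-submartingale method of Manole & Ramdas (2023) and a maximal inequality of Dubins & Schwarz (1988).

**Nonregular and bias-aware inference.** Andrews (2000) shows that the bootstrap fails at a boundary, and Proposition 2 uses the same mechanism. Our repair combines worst-case bias correction of a linear statistic (Donoho, 1994; Armstrong & Kolesár, 2018) with a preliminary confidence set (Berger & Boos, 1994). The closest construction is that of Ignatiadis & Wager (2022), who use pilot localization in convex mixture classes. The one-sided efficiency bound for convex tangent cones is due to Rieder (2014), whose attaining procedures are specified through the projection at a given distribution. Our addition is a single uniformly valid procedure that adapts to the unknown cone, in nonconvex models and at a selected decision.

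## 3 APUB WITH REFITTED AND ANCHORED ENSEMBLES

Let $D_N=(\xi_1,\dots,\xi_N)$ be iid from $P_{\theta_0}$, with $\theta_0\in\Theta$. For $x\in\mathcal X$, write
$$\ell_x=\ell(x,\cdot),\qquad H(x,\theta)=\mathbb E_\theta\ell_x,\qquad v^\star=\inf_xH(x,\theta_0).$$
The regret of $x$ is $H(x,\theta_0)-v^\star$. Fix $\gamma\in(0,1)$, and put $\alpha=1-\gamma$ and $\overline{\mathbb N}=\{1,2,\dots\}\cup\{\infty\}$. Selections and suprema are assumed measurable.

### 3.1 Refitted ensembles and upper averages

For numbers $y_1,\dots,y_B$ with decreasing arrangement $y_{(1)}\ge\dots\ge y_{(B)}$, define the *tail size* $k=\alpha B$ and the upper average
$$A_B(y)=\min_t\Big\{t+\frac1k\sum_{b\le B}(y_b-t)_+\Big\}=\sum_jw_jy_{(j)},\qquad w_j=\frac{\min\{1,(k-j+1)_+\}}{k}.\tag{1}$$
For a conditionally iid sequence with conditional CDF $F$, put $A_\infty=\alpha^{-1}\int_\gamma^1F^{-1}(u)\,du$.

An *ensemble* is a sequence of cost functions $h_1,h_2,\dots$ that are iid given $D_N$. Its APUB objective is
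$$U_{N,B}(x)=A_B(h_1(x),h_2(x),\dots).$$
Anonymous (2026) uses $h_b(x)=H(x,\widetilde\theta_b)$. In the parametric bootstrap (PB), $\widetilde\theta_b$ is fitted to $N$ draws from the original fit $P_{\widehat\theta_N}$. In the weighted-likelihood bootstrap (WLB), it maximizes the log-likelihood with $\mathrm{Dirichlet}(1,\dots,1)$ weights.

Let $Z_0,Z_1,\dots$ be iid standard normal. For nonempty $\mathcal B\subset\overline{\mathbb N}$, define
$$C_B=A_B(Z_1,Z_2,\dots),\qquad c_\gamma(\mathcal B)=\mathbb E\,\Phi\Big(\inf_{B\in\mathcal B}C_B\Big).\tag{2}$$
Note that $C_B\to C_\infty=\kappa_\gamma$ almost surely.

### 3.2 The anchored ensemble

Fix a reference probability measure $\nu$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\nu)$, and $\|\cdot\|_4$ for the $L^4(\nu)$ norm. We use two conditions.

**(S1)** $\Theta\subset\mathbb R^q$ is compact, the densities $p_\theta=dP_\theta/d\nu$ are uniformly bounded, and $\theta\mapsto p_\theta\in L^2(\nu)$ is Lipschitz.

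**(S2)** $\sup_{x\in\mathcal X}\|\ell_x\|_4<\infty$.

The decision set is otherwise arbitrary. Set
$$n=\lceil N/\log N\rceil,\qquad r_N=N^{-1/2}\log^2N,\qquad\varepsilon_N=N^{-1/2}/\log N.$$

**Algorithm 1 (Anchored APUB).**

1. *Pilot fit.* Let $\check p$ minimize $\|p_\theta\|^2-\frac2n\sum_{i\le n}p_\theta(\xi_i)$ over a fixed $N^{-1}$-net of $\Theta$ with $O(N^q)$ points. Put $\Theta_N=\{\theta\in\Theta:\|p_\theta-\check p\|\le4r_N\}$.
2. *Anchor.* Choose $\bar\theta\in\Theta$ with $\|p_{\bar\theta}-\check p\|\le r_N$, and an $r_N$-minimizer $\bar x$ of $H(\cdot,\bar\theta)$.
3. *Surrogate loss.* Write $\Gamma_\psi(x)=\sup_{\theta\in\Theta_N}\langle\ell_x-\psi,p_\theta\rangle$. Let $\psi_N$ be feasible and $(1/\log N)$-optimal for
$$\min_{\psi\in L^4(\nu)}\ \mathrm{sd}_{\bar\theta}(\psi)+\frac{\|\psi\|_4}{\log N}\quad\text{subject to}\quad\Gamma_\psi(\bar x)\le\langle\ell_{\bar x}-\psi,p_{\bar\theta}\rangle+\varepsilon_N.\tag{3}$$
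4. *Ensemble.* With independent Dirichlet weight vectors $\lambda_b$ on the remaining observations, set
$$h_b^{\mathrm A}(x)=\sum_{i>n}\lambda_{ib}\psi_N(\xi_i)+\Gamma_{\psi_N}(x)+\varepsilon_N.\tag{4}$$

All choices in Steps 2 and 3 are functions of $\check p$. Denote the resulting objective by $U^{\mathrm A}_{N,B}$.

Problem (3) is convex, and $\psi=\ell_{\bar x}$ is feasible. Its constraint asks that the anchor be nearly least favorable for the bias of $\psi$. The objective $U^{\mathrm A}_{N,B}$ is convex in $x$ whenever $H$ is. It can be minimized directly or used to certify a decision obtained from PB or WLB.

## 4 THEORY: FROM FINITE ENSEMBLES TO SINGULAR MODELS

We treat the size of the ensemble first and the geometry of the model second. Appendix A contains the proofs. Let
$$a_N=\mathbb E\Big[\sup_x|h_1(x)-H(x,\theta_0)|\,\Big|\,D_N\Big],$$
assumed finite. Propositions 1 and 2 of Anonymous (2026) give conditions under which $a_N\to0$ in probability for WLB and PB.

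**Proposition 1 (Decision transfer at all ensemble sizes).** *Let $\eta\in(0,1)$. With conditional probability at least $1-\eta$, for all $B\in\overline{\mathbb N}$, every $\delta$-minimizer of $U_{N,B}$ has regret at most $2a_N/(\alpha\eta)+\delta$.*

Thus decision consistency does not require a growing ensemble.

**Theorem 1 (Coverage with finite and adaptive ensembles).** *Suppose:*

*(R1) $\mathcal X\subset\mathbb R^d$ is compact, $H(\cdot,\theta_0)$ is continuous with unique minimizer $x^\star$, and $a_N\to0$ in probability.*

*(R2) For some $s>0$, $T_N=\sqrt N\{H(x^\star,\widehat\theta_N)-H(x^\star,\theta_0)\}/s\Rightarrow\mathcal N(0,1)$. The conditional law of $\sqrt N\{h_1(x^\star)-H(x^\star,\widehat\theta_N)\}/s$ converges weakly in probability to $\mathcal N(0,1)$.*

*(R3) With $W_{N,b}(x)=\sqrt N\{h_b(x)-H(x,\theta_0)\}$, we have $\sup_{|x-x^\star|\le\rho_N}|W_{N,1}(x)-W_{N,1}(x^\star)|\to0$ in probability whenever $\rho_N\to0$.*

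*Let $x_{N,B}$ be $\delta_N$-minimizers of $U_{N,B}$, with $\delta_N\to0$. For every nonempty $\mathcal B\subset\overline{\mathbb N}$,*
$$\liminf_N\mathbb P\{H(x_{N,B},\theta_0)\le U_{N,B}(x_{N,B})\text{ for all }B\in\mathcal B\}\ge c_\gamma(\mathcal B).\tag{5}$$
*If $\infty\notin\mathcal B$, the probability converges to $c_\gamma(\mathcal B)$. If moreover $\mathcal B$ is finite and $\delta_N=0$, this is also the limiting coverage of the rule that reports the smallest optimized objective.*

Condition (R3) holds if $\nabla_\theta H$ is jointly continuous and the refit is within $O_{\mathbb P}(N^{-1/2})$ of a relabeling of $\theta_0$. Because (5) is simultaneous, it applies to any random $\widehat B\in\mathcal B$. If $\widehat B\to\infty$ in probability, taking $\mathcal B=\{B\ge B_0\}$ and letting $B_0\to\infty$ recovers the lower limit $\Phi(\kappa_\gamma)$.

**Theorem 2 (Required ensemble size).**

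*(a) For finite $B$, $c_\gamma(\{B\})\ge\gamma$ if and only if $B\ge\gamma/(1-\gamma)$.*

*(b) For finite $B_0$ and $k=(1-\gamma)B_0$,*
$$c_\gamma(\{B\ge B_0\})\ge\gamma^{\beta(k)},\qquad\beta(k)=\frac{(k+\frac12)^2}{2k^2}+\frac{(k+\frac12)^{3/2}}{\sqrt3\,k^2}.\tag{6}$$
*The function $\beta$ is decreasing and $\beta(4)<0.978$. Hence coverage strictly exceeds $\gamma$ whenever $k\ge4$.*

*(c) Tail size one is insufficient: for all large $B$ and $\gamma=1-1/B$, we have $c_\gamma(\{B,2B\})<\gamma$.*

Part (b) is a benefit of averaging. If $C_B$ is replaced by the empirical $\gamma$-quantile, the infimum over $B\ge B_0$ is at most its limit $\Phi^{-1}(\gamma)$, and is smaller with positive probability. The analogue of (2) is then below $\gamma$ for every $B_0$.

We next show that regularity cannot simply be dropped.

**Proposition 2 (Failure with redundant components).** *Let $\ell(x,\xi)=\sum_{j\le d}\{9(x_j-\xi_j)_+-5x_j\}$. Let the demands be independent with laws $(1-\theta_j)\mathcal N(\mu,1)+\theta_j\mathcal N(\mu+1,1)$, where $\mu$ is known, $\Theta=[0,1]^d$ and $\theta_0=0$. For both PB and WLB with exact likelihood maximization,*
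$$\limsup_N\mathbb P\{H(x,\theta_0)\le U_{N,B}(x)\text{ for some }x\text{ and some }B\in\overline{\mathbb N}\}\le\frac{2^{-d}}{1-\gamma}.$$

No choice of decision or ensemble size avoids this failure. The anchored ensemble does avoid it.

**Theorem 3 (Uniform coverage without regularity or uniqueness).** *Assume (S1) and (S2). For every anchor rule and every nonempty $\mathcal B\subset\overline{\mathbb N}$,*
$$\liminf_N\ \inf_{\theta\in\Theta}\mathbb P_\theta\{H(x,\theta)\le U^{\mathrm A}_{N,B}(x)\text{ for all }x\in\mathcal X,\ B\in\mathcal B\}\ge c_\gamma(\mathcal B).\tag{7}$$

For $\mathcal B=\{\infty\}$, the right side is the level $\Phi(\kappa_\gamma)$ of the earlier theorem. A very large bound would also satisfy (7), so we must control the excess of the certificate. We add two conditions.

**(S3)** $\Theta$ is semialgebraic, and $\theta\mapsto p_\theta$ extends to a real-analytic $L^2(\nu)$-valued map on a neighborhood of $\Theta$.

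**(S4)** There are a minimizer $x^\star$ and constants $a,L>0$ such that $\|\ell_x-\ell_{x^\star}\|\le L\{H(x,\theta_0)-v^\star\}^a$ for all $x$.

Use the subscript $0$ for $\theta_0$, and write $\ell_\star=\ell_{x^\star}$. The *tangent cone* $\mathcal T$ consists of all $L^2(\nu)$ limits of $(p_{\theta_j}-p_0)/t_j$, with $\theta_j\in\Theta$ and $t_j\downarrow0$. Define
$$s_+=\inf\{\mathrm{sd}_0(\psi):\ \psi\in L^4(\nu),\ \langle\psi-\ell_\star,g\rangle\ge0\text{ for all }g\in\mathcal T\}.\tag{8}$$
Taking $\psi=\ell_\star$ shows that $s_+$ never exceeds the nonparametric scale $\mathrm{sd}_0(\ell_\star)$.

**Theorem 4 (Adaptation to the tangent cone).** *Assume (S1)–(S3). There is an anchor rule, determined by the model alone, with the following property at every $\theta_0$ satisfying (S4). If $\widehat x$ has regret $O_{\mathbb P}(N^{-c})$ for some $c>0$, then for all $B\in\overline{\mathbb N}$ and $t>0$,*
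$$\liminf_N\mathbb P_0\big\{\sqrt N[U^{\mathrm A}_{N,B}(\widehat x)-H(\widehat x,\theta_0)]\le t\big\}\ge\mathbb P\{s_+(Z_0+C_B)\le t\}.\tag{9}$$
*Every $r_N$-minimizer of $U^{\mathrm A}_{N,B}$ satisfies the regret condition.*

By Proposition 1, exact PB and WLB minimizers also qualify when $a_N=O_{\mathbb P}(N^{-c})$. For $B=\infty$ and $s_+>0$, the right side of (9) is $\Phi(t/s_+-\kappa_\gamma)$.

For the converse, let $\mathcal S$ be the cone of scores $u$ of paths $\theta(t)\in\Theta$, $t\ge0$, that start at the density $p_0$, are differentiable in quadratic mean at $0$, and satisfy $(p_{\theta(t)}-p_0)/t\to up_0$ in $L^2(\nu)$. Put
$$s_-=\sup\{\mathbb E_0[\ell_\star u]:u\in\mathcal S,\ \mathbb E_0u^2\le1\}.$$
Scores have mean zero, so Cauchy–Schwarz gives $s_-\le s_+$.

**Theorem 5 (Optimality).** *Assume (S1) and (S2).*

*(a) Suppose $s_->0$. Let a decision $\widehat x$ and a certificate $\widehat V$ satisfy $\liminf_N\inf_\theta\mathbb P_\theta\{H(\widehat x,\theta)\le\widehat V\}\ge\Phi(\kappa_\gamma)$, with $\|\ell_{\widehat x}-\ell_\star\|\to0$ in $\mathbb P_0$-probability. Then for $t>0$,*
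$$\limsup_N\mathbb P_0\{\sqrt N[\widehat V-H(\widehat x,\theta_0)]\le t\}\le\Phi(t/s_--\kappa_\gamma).$$

*(b) Suppose $\mathcal T=\{up_0:u\in\mathcal S\}$, and that this cone is convex with finite-dimensional span. Then $s_-=s_+$, and both equal the $L^2(P_0)$ norm of the projection of $\ell_\star$ on $\mathcal S$.*

*(c) Consider $K$-component mixtures of $\mathcal N(\mu,I)$, with $\mu$ in a closed ball and $\nu=\mathcal N(0,2I)$. At any fixed finite mixture $p_0$, we have $s_+-s_-\to0$ as $K\to\infty$.*

Part (a) is the testing bound of Rieder (2014), adapted to a selected decision. At a regular point, $\mathcal S$ is the linear score space, and (b) gives $s_+^2=\nabla_\theta H^\top I(\theta_0)^{-1}\nabla_\theta H$, where $I(\theta_0)$ is the Fisher information. This is the variance $s^2$ of the maximum-likelihood fitted cost. The stronger guarantee (7) therefore has no first-order price relative to ideal APUB.

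## 5 CONSEQUENCES FOR THE NEWSVENDOR

### 5.1 Ensemble sizes

Take $\gamma=0.8$ and assume (R1)–(R3). Four fits suffice for a fixed ensemble, and twenty suffice under arbitrary stopping. The stopping rule of Anonymous (2026) requires tail size at least $100$. For that rule, (6) gives limiting coverage at least $0.88$, against $0.919$ for the ideal objective. In contrast, with twenty products, Proposition 2 bounds limiting coverage by $5\times10^{-6}$.

### 5.2 Mixed-normal and mixed-log-normal demand

Consider normal mixtures with any fixed number of components, weights in the closed simplex, means in a closed ball, and covariance eigenvalues in $[b_1,b_2]\subset(0,\infty)$. Take $\nu=\mathcal N(0,2b_2I)$. For complex parameters near $\Theta$, we have $\operatorname{Re}\Sigma^{-1}\succeq3I/(4b_2)$. Hence $p_\theta(\xi)$ is holomorphic in $\theta$ and uniformly bounded, which gives (S1) and (S3). Taking logarithms gives the same conclusion for log-normal mixtures.

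On a compact box with the optimum in its interior, the newsvendor loss satisfies (S2). The loss is Lipschitz in $x$, and its expectation is convex with positive definite Hessian at $x^\star$. So (S4) holds with $a=1/2$. Theorems 3 and 4 thus apply to both families, including at vanishing weights, coincident components and active covariance floors.

In the model of Proposition 2, $H(x,\theta)\le H(x,0)$ for all $\theta$. Thus $\psi=0$ is feasible in (8), and $s_+=0$. The anchored certificate is valid there and exceeds the true cost by at most $o_{\mathbb P}(N^{-1/2})$.

## 6 CONCLUSION

In regular models, APUB certifies its decision with a small ensemble and tolerates arbitrary stopping. In nonregular models refitting can fail, and anchoring restores coverage uniformly. Two constants remain undetermined. The least tail size that permits arbitrary stopping at all levels lies between one and four. For a fixed nonconvex tangent cone, we have not closed the possible gap between $s_-$ and $s_+$.

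## A TECHNICAL LEMMAS AND PROOFS

We begin with two facts about upper averages. We then treat refitted ensembles, the coverage of the anchored ensemble, and finally its excess.

### A.1 Upper averages at all ensemble sizes

The operator $A_B$ is monotone, translation equivariant and positively homogeneous. For nonnegative variables $Y_b$ that are iid given $D_N$, the running means form a reverse martingale. Doob's inequality gives
$$\mathbb P\Big\{\sup_{B<\infty}\frac1B\sum_{b\le B}Y_b\ge t\,\Big|\,D_N\Big\}\le\frac{\mathbb E[Y_1\mid D_N]}{t},\qquad t>0.\tag{10}$$
The weights in (1) are at most $1/(\alpha B)$. So for integrable variables of either sign,
$$\sup_{B\in\overline{\mathbb N}}|A_B(Y)|\le\frac1\alpha\sup_{B<\infty}\frac1B\sum_{b\le B}|Y_b|\quad\text{a.s.},\tag{11}$$
where the strong law handles $B=\infty$.

**Lemma 1 (Simultaneous lower limit).** *Let $T_N$ be a function of $D_N$ with $T_N\Rightarrow\mathcal N(0,1)$. Let $Y_{N,b}$ be conditionally iid, with conditional CDF $F_N$ converging weakly in probability to $\Phi$. Then*
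$$\liminf_N\mathbb P\Big\{T_N+\inf_{B\in\mathcal B}A_B(Y_N)\ge0\Big\}\ge c_\gamma(\mathcal B).$$

*Proof.* We may take $Y_{N,b}=q_N(Z_b)$, where $q_N=F_N^{-1}\circ\Phi$ and the $Z_b$ are independent of the data. For fixed $\tau>0$, the error $e_N=\sup_{|z|\le\tau}|q_N(z)-z|$ tends to zero in probability. By monotonicity,
$$q_N(z)\ge z-(z-\tau)_+-e_N\qquad(z\ge-\tau).$$

Let $\zeta$ be the infimum over finite $B$ of the $\lceil\alpha B\rceil$-th largest of $Z_1,\dots,Z_B$. These order statistics converge to $\Phi^{-1}(\gamma)$, so $-\infty<\zeta\le\Phi^{-1}(\gamma)$ almost surely. On $\{\zeta\ge-\tau\}$, every value receiving weight in any $C_B$ is at least $-\tau$. On that event, for all $B\in\overline{\mathbb N}$,
$$A_B(Y_N)\ge C_B-e_N-R_\tau,\qquad R_\tau=\frac1\alpha\sup_{B<\infty}\frac1B\sum_{b\le B}(Z_b-\tau)_+.$$
For any $\epsilon>0$, the lower limit in the statement is therefore at least
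$$\mathbb P\{Z_0+\inf_{\mathcal B}C_B>2\epsilon\}-\mathbb P\{\zeta<-\tau\}-\mathbb P\{R_\tau>\epsilon\}.$$
Let $\tau\to\infty$, using (10), and then let $\epsilon\downarrow0$. □

### A.2 Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Apply (11) to $h_b(x)-H(x,\theta_0)$, and (10) to its absolute supremum over $x$. With conditional probability at least $1-\eta$,
$$\sup_{B,x}|U_{N,B}(x)-H(x,\theta_0)|\le\frac{a_N}{\alpha\eta}.$$
Comparing a $\delta$-minimizer with any other decision uses this bound twice. □

*Proof of Theorem 1.* **Step 1: localization.** By Proposition 1 and (R1), $\sup_B|x_{N,B}-x^\star|\to0$ in probability. Choose deterministic $\rho_N\to0$ such that this supremum is at most $\rho_N$ with probability tending to one.

**Step 2: lower limit.** Define the conditionally iid variables
$$Y_{N,b}=s^{-1}\inf_{|x-x^\star|\le\rho_N}W_{N,b}(x)-T_N.$$
By (R3), $Y_{N,1}$ differs from the bootstrap variable in (R2) by $o_{\mathbb P}(1)$. By Markov's inequality, the difference also vanishes in conditional probability, so Lemma 1 applies. On the event of Step 1, for every $B$,
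$$\frac{\sqrt N}{s}\{U_{N,B}(x_{N,B})-H(x_{N,B},\theta_0)\}\ge T_N+A_B(Y_N).\tag{12}$$
This proves (5).

**Step 3: exact limit.** Let $\mathcal B'$ be a finite set of finite sizes. Conditional independence and (R2) give $(W_{N,b}(x^\star)/s)_b\Rightarrow(Z_0+Z_b)_b$ for any finite collection of indices. By (R3), the left sides of (12) converge jointly to $(Z_0+C_B)_{B\in\mathcal B'}$. Their minimum has a continuous limit law, so simultaneous coverage over $\mathcal B'$ tends to $c_\gamma(\mathcal B')$. Letting $\mathcal B'\uparrow\mathcal B$ gives the matching upper limit when $\infty\notin\mathcal B$.

For the last assertion, fix a finite $B$. Uniformly over the ball of Step 1,
$$U_{N,B}(x)=H(x,\theta_0)+N^{-1/2}\{A_B(W_N(x^\star))+o_{\mathbb P}(1)\}.$$
Comparison with $x^\star$ shows that exact minimizers have regret $o_{\mathbb P}(N^{-1/2})$. The smallest optimized objective therefore has scaled excess converging to $s(Z_0+\min_{\mathcal B}C_B)$. □

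### A.3 Proof of Theorem 2

**Step 1: reduction to exponential variables.** The variables $G_b=-\log\Phi(Z_b)$ are iid standard exponential, and $-\log\Phi$ is convex and decreasing. By (1) and Jensen's inequality,
$$-\log\Phi(C_B)\le L_B:=\sum_jw_jG_{[j]}=\max_t\Big\{t-\frac1{\alpha B}\sum_{b\le B}(t-G_b)_+\Big\},\tag{13}$$
where $G_{[1]}\le\dots\le G_{[B]}$. Rényi's representation gives $G_{[j]}=\sum_{i=0}^{j-1}E_i/(B-i)$, with iid standard exponential $E_i$. Hence, with $k=\alpha B$,
$$L_B=\sum_{i=0}^{B-1}d_iE_i,\qquad d_i=\frac{(k-i)_+}{k(B-i)}.$$
Put $\Lambda=-\log\gamma=\int_0^kdu/(B-u)$ and $t_i(v)=\min\{1,(v-i)_+\}$. For $0\le v\le k$,
$$\sum_i\frac{t_i(v)}{B-i}\le\int_0^v\frac{du}{B-u}\le\frac{\Lambda v}{k}=\frac\Lambda k\sum_it_i(v).\tag{14}$$
Both inequalities hold because the integrand is increasing.

**Step 2: part (a).** If $k\le1$, then $C_B$ is the sample maximum, so $c_\gamma(\{B\})=B/(B+1)$. This is at least $\gamma$ exactly when $B\ge\gamma/\alpha$. If $k>1$, then $B>\gamma/\alpha$ and $d_i\le t_i(k)/(B-i)$. By (14), $\mathbb EL_B\le\Lambda$. Thus $c_\gamma(\{B\})\ge e^{-\mathbb EL_B}\ge\gamma$.

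**Step 3: mean and variance.** Fix $j$. The sequence $(k-i)_+\mathbf 1\{i\le j\}$ is a nonnegative combination of sequences $t(v)$ with $v\le k$. Indeed, if $j+1\le k$, it is nonincreasing and is such a combination of $t(1),\dots,t(j+1)$. Otherwise it equals $\sum_{l=0}^{\lfloor k\rfloor}t(k-l)$. Hence (14) gives
$$\sum_{i\le j}d_i\le\sum_{i\le j}d_i',\qquad d_i'=\Lambda(k-i)_+/k^2.$$
Since $d_i$ is nonnegative and nonincreasing, summation by parts gives $\sum d_i^2\le\sum d_id_i'$. Therefore $\sum d_i^2\le\sum(d_i')^2$. For $p=1,2$, convexity gives
$$\sum_{i\ge0}(k-i)_+^p\le\int_{-\infty}^{k+1/2}u_+^p\,du=\frac{(k+\frac12)^{p+1}}{p+1}.$$
Consequently,
$$\mathbb EL_B+\mathrm{sd}(L_B)\le\Lambda\beta(k).\tag{15}$$

**Step 4: part (b).** Let $\mathcal F_B$ be generated by the order statistics of $G_1,\dots,G_B$ and by $G_{B+1},G_{B+2},\dots$. These $\sigma$-fields decrease in $B$. The maximum in (13) is attained at an $\mathcal F_B$-measurable $t$. Insert this $t$ in the formula for $L_{B_0}$ and use exchangeability. This gives
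$$L_B\le\mathbb E[L_{B_0}\mid\mathcal F_B]\qquad(B_0\le B<\infty).$$

The Dubins–Schwarz inequality says that a finite martingale with centered terminal value $X$ and maximum $S$ satisfies $\mathbb ES\le\mathrm{sd}(X)$. For completeness, Doob's inequality $\mathbb E[(X-\lambda)\mathbf 1\{S\ge\lambda\}]\ge0$ implies $S^\downarrow(u)\le u^{-1}\int_0^uX^\downarrow$ for the decreasing quantile functions. Integration and Cauchy–Schwarz then give
$$\mathbb ES\le\int_0^1X^\downarrow(v)(-\log v-1)\,dv\le\mathrm{sd}(X).$$

Apply this inequality in reverse time on finite ranges of $B$, and pass to the limit. By (15), $\mathbb E\sup_{B_0\le B<\infty}L_B\le\Lambda\beta(\alpha B_0)$. Now (13) and Jensen's inequality prove (6). Including $B=\infty$ changes nothing, because $C_B\to C_\infty$. Both terms of $\beta$ decrease, and $\beta(4)<0.6329+0.3445<0.978$.

**Step 5: part (c).** Let $\gamma=1-1/B$ and $\bar\Phi=1-\Phi$. Then $C_B$ is the largest of the first $B$ normals, so $\mathbb E\bar\Phi(C_B)=1/(B+1)$. Also, $C_{2B}$ is the mean of the two largest of the first $2B$.

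Consider the event that one of the uniforms $\bar\Phi(Z_1),\dots,\bar\Phi(Z_B)$ lies in $[1/B,2/B]$ and the other $2B-1$ uniforms exceed $3/B$. Its probability is $(1-3/B)^{2B-1}\to e^{-6}$. On this event, log-concavity of $\bar\Phi$ gives
$$\bar\Phi(C_{2B})\ge\sqrt{3/2}\,\bar\Phi(C_B)\ge\bar\Phi(C_B)+\frac1{5B}.$$
Therefore, for large $B$,
$$1-c_\gamma(\{B,2B\})\ge\frac1{B+1}+\frac{e^{-6}+o(1)}{5B}>\frac1B.\qquad\square$$

### A.4 Proof of Proposition 2

Shifting a normal demand upward strictly lowers its expected cost. Hence $H(x,\theta)\le H(x,0)$, with equality only at $\theta=0$. By (1), coverage at any $x$ and $B$ requires at least a fraction $\alpha$ of the fits to equal zero. By (10), with the strong law for $B=\infty$, the probability in the proposition is at most $\mathbb P\{\widetilde\theta_1=0\}/\alpha$.

Let $R(z)=e^{z-\mu-1/2}-1$ be the score of one mixture weight at zero. Under $\theta_0$ it has mean zero and finite positive variance.

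For WLB, write the weights as normalized iid exponentials $e_i$. A zero fit requires $\sum_ie_iR(\xi_{ij})\le0$ for every $j$. The summands are iid centered vectors with diagonal covariance, so the probability of this event tends to $2^{-d}$.

For PB, a zero fit requires $\sum_iR(\xi^*_{ij})\le0$ for every $j$, where $\xi^*_{ij}$ are the synthetic demands. Given the data, these demands are independent and stochastically dominate $\mathcal N(\mu,1)$. Since $R$ is increasing, the probability is at most $\mathbb P_0\{\sum_iR(\xi_{i1})\le0\}^d\to2^{-d}$. □

### A.5 Proof of Theorem 3

Let $\theta$ be the true parameter, and put $\Omega_N=\{\|\check p-p_\theta\|\le r_N\}$.

**Step 1: the pilot event.** Let $p'$ be the density at a net point nearest to $\theta$, so that $\|p'-p_\theta\|=O(1/N)$. Let $P_n$ be the empirical measure of the pilot, and put $\rho^2=(\log N)/n$. For each net density $p$, the function $p-p'$ is uniformly bounded and has variance $O(\|p-p'\|^2)$ under $P_\theta$. Bernstein's inequality and a union bound give, with probability at least $1-1/N$,
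$$|(P_n-P_\theta)(p-p')|\le C(\rho\|p-p'\|+\rho^2)$$
for all net densities $p$, with $C$ independent of $\theta$. The definition of $\check p$ gives
$$\|\check p-p_\theta\|^2\le\|p'-p_\theta\|^2+2(P_n-P_\theta)(\check p-p').$$
Thus $\|\check p-p_\theta\|=O(\rho)=o(r_N)$ on that event, and $\inf_\theta\mathbb P_\theta(\Omega_N)\to1$.

**Step 2: decomposition.** Since $\ell_{\bar x}$ is feasible in (3), we have $\|\psi_N\|_4=O(\log N)$ for every pilot outcome. Define
$$V_b=\sum_{i>n}\lambda_{ib}\{\psi_N(\xi_i)-\mathbb E_\theta\psi_N\},\qquad\Delta_N(x)=\sup_{\theta'\in\Theta_N}\langle\ell_x-\psi_N,p_{\theta'}-p_\theta\rangle,$$
where $\psi_N$ is held fixed in the expectation. Then
$$U^{\mathrm A}_{N,B}(x)-H(x,\theta)=A_B(V)+\Delta_N(x)+\varepsilon_N.\tag{16}$$
On $\Omega_N$ we have $\theta\in\Theta_N$, so $\Delta_N(x)\ge0$ for every $x$.

**Step 3: weighted means.** Take any sequence of true parameters and pilot outcomes, and condition on those outcomes. Put $M=N-n$ and $\sigma_N=\mathrm{sd}_\theta(\psi_N)$. By passing to subsequences, it suffices to treat two cases.

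*Case 1: $\sigma_N\le\log^{-2}N$.* Here $\mathbb EV_1^2=2\sigma_N^2/(M+1)=o(\varepsilon_N^2)$. By (10) and (11),
$$\sup_B|A_B(V)|=o_{\mathbb P}(\varepsilon_N).\tag{17}$$

*Case 2: $\sigma_N>\log^{-2}N$.* The standardized variables $y_i=\{\psi_N(\xi_i)-\mathbb E_\theta\psi_N\}/\sigma_N$ have fourth moment $O(\log^{12}N)$. Lyapunov's theorem gives $\sqrt M\bar y\Rightarrow\mathcal N(0,1)$. Chebyshev's and Markov's inequalities give, in probability,
$$M^{-1}\sum(y_i-\bar y)^2\to1,\qquad M^{-2}\sum(y_i-\bar y)^4\to0.$$
Write $\sqrt MV_b/\sigma_N=\sqrt M\bar y+Y_{N,b}$. In terms of exponential weights with sample mean $\bar e$,
$$Y_{N,1}=\bar e^{\,-1}M^{-1/2}\sum_i(e_i-1)(y_i-\bar y).$$
By Lyapunov's theorem applied conditionally, its conditional law converges weakly in probability to $\mathcal N(0,1)$. So Lemma 1 applies.

Moreover, the conditional second moment of $Y_{N,1}$ is $(M+1)^{-1}\sum(y_i-\bar y)^2\to1$. This supplies the uniform integrability needed for $A_\infty$ to converge. Hence, for each fixed $B\in\overline{\mathbb N}$,
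$$\sqrt MA_B(V)/\sigma_N\Rightarrow Z_0+C_B.\tag{18}$$

**Step 4: conclusion.** Suppose the pilot outcomes lie in $\Omega_N$. By (16), conditional simultaneous coverage tends to one in Case 1. It has lower limit at least $c_\gamma(\mathcal B)$ in Case 2. The sequence of parameters and pilot outcomes was arbitrary, so this lower limit is uniform. Step 1 now gives (7). □

### A.6 Geometry of analytic models

Assume (S3). Call a set or map *definable* if it is globally subanalytic. This class contains $\Theta$ and the restrictions to $\Theta$ of real functions analytic near it. It is closed under first-order definitions. We use the following standard facts; see van den Dries & Miller (1996) for the first three.

1. Every definable family of nonempty sets has a definable selection.
2. If $f$ is a bounded definable curve on $(0,\epsilon)$, then $t\mapsto f(t^m)$ extends analytically to $0$ for some integer $m\ge1$.
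3. Given a definable map on a compact definable set, the set has a finite partition into embedded $C^2$ manifolds, called strata, on which the map is $C^2$. The frontier of each stratum is a union of strata of smaller dimension.
4. The ring of germs of real-analytic functions along a compact semianalytic set is Noetherian (Frisch, 1967).

The first lemma is a one-sided inequality of Łojasiewicz type.

**Lemma 2 (Superlinear bias).** *Let $u\in L^2(\nu)$ satisfy $\langle u,g\rangle\le0$ for all $g\in\mathcal T$. Then for some $\eta>0$,*
$$\omega(r):=\max\{\langle u,p_\theta-p_0\rangle:\theta\in\Theta,\ \|p_\theta-p_0\|\le r\}=O(r^{1+\eta})\qquad(r\downarrow0).$$

*Proof.* The functions $\langle u,p_\theta-p_0\rangle$ and $\|p_\theta-p_0\|^2$ are analytic, and $\omega\ge0$. By facts 1 and 2, there are maximizers $\theta(r)$ and an integer $m$ such that $t\mapsto p_{\theta(t^m)}-p_0$ is analytic at $0$. If this curve vanishes identically, then $\omega=0$ near $0$.

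Otherwise the curve equals $t^j(g+O(t))$ with $g\ne0$. Its norm is at most $t^m$, so $j\ge m$. By definition, $g\in\mathcal T$. Therefore
$$\omega(t^m)=t^j\{\langle u,g\rangle+O(t)\}\le O(t^{m+1}).$$
Take $\eta=1/m$. □

**Lemma 3 (A reflecting anchor).** *There is an anchor rule with the following property. For each fixed $\theta_0$ and all large $N$, on $\Omega_N$ there exist $\theta',\theta''\in\Theta$ such that*
$$\|p_{\theta'}+p_0-2p_{\bar\theta}\|=O(r_N^2),\qquad\|p_{\theta''}+p_{\bar\theta}-2p_0\|=O(r_N^2).\tag{19}$$
*The constants depend only on the model and on $\theta_0$.*

*Proof.* **Step 1: identifiable coordinates.** Let $(f_j)$ be an orthonormal basis of the closed span of the densities. Apply fact 4 on $\Theta\times\Theta$ to the ideal generated by the functions $\langle f_j,p_\theta-p_\vartheta\rangle$. Finitely many of them generate it. Hence, for some $J$, the analytic map
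$$\pi(\theta)=(\langle f_j,p_\theta\rangle)_{j\le J}$$
satisfies $\pi(\theta)=\pi(\vartheta)$ exactly when $p_\theta=p_\vartheta$. Also $|\pi(\theta)-\pi(\vartheta)|\le\|p_\theta-p_\vartheta\|$. Choose a definable right inverse $\varsigma:\pi(\Theta)\to\Theta$, and stratify $\pi(\Theta)$ for $\varsigma$ as in fact 3.

**Step 2: the rule.** Among all $\theta$ with $\|p_\theta-\check p\|\le r_N$, choose $\bar\theta$ so that $\pi(\bar\theta)$ lies in a stratum of least dimension.

Let $S_0$ be the stratum containing $\pi(\theta_0)$. On $\Omega_N$, the parameter $\theta_0$ is a candidate, and $|\pi(\bar\theta)-\pi(\theta_0)|\le2r_N$. There are finitely many strata. For large $N$, any stratum this close to $\pi(\theta_0)$ therefore contains that point in its closure. Such a stratum either equals $S_0$ or has larger dimension. Hence $\pi(\bar\theta)\in S_0$.

**Step 3: reflection.** If $S_0$ has dimension zero, then $p_{\bar\theta}=p_0$ for large $N$, and we take $\theta'=\theta''=\theta_0$. Otherwise, take a local $C^2$ parametrization $\chi$ of $S_0$ with $\chi(0)=\pi(\theta_0)$. Then $\pi(\bar\theta)=\chi(z)$ with $|z|=O(r_N)$. The map $y\mapsto p_{\varsigma(\chi(y))}$ is $C^2$, with values $p_0$ at $0$ and $p_{\bar\theta}$ at $z$. Taylor's theorem gives (19) for $\theta'=\varsigma(\chi(2z))$ and $\theta''=\varsigma(\chi(-z))$. □

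### A.7 Proof of Theorem 4

Use the anchor of Lemma 3. The bounds in Steps 1–3 hold uniformly over pilot outcomes in $\Omega_N$.

**Step 1: preliminary bounds.** Since $\|p_{\bar\theta}-p_0\|\le2r_N$, condition (S2) shows that $\bar x$ has regret $O(r_N)$. By (S4), $\|\ell_{\bar x}-\ell_\star\|=O(r_N^a)$. For any $\psi\in L^4(\nu)$, Cauchy–Schwarz gives
$$|\mathrm{Var}_{\bar\theta}(\psi)-\mathrm{Var}_0(\psi)|\le Cr_N\|\psi\|_4^2.\tag{20}$$

**Step 2: the variance is small.** Fix any $\psi^\circ$ feasible in (8). Put $u=\ell_\star-\psi^\circ$ and $\psi=\ell_{\bar x}-u$. Lemma 2 applies to $u$. By (19), $p_0-p_{\bar\theta}=p_{\theta''}-p_0+O(r_N^2)$. Therefore
$$\Gamma_\psi(\bar x)-\langle u,p_{\bar\theta}\rangle=\sup_{\theta\in\Theta_N}\langle u,p_\theta-p_0\rangle+\langle u,p_0-p_{\bar\theta}\rangle\le2\omega(5r_N)+O(r_N^2)=o(\varepsilon_N).$$
So $\psi$ is feasible in (3) for large $N$. Its $L^4$ norm is bounded, and its objective value tends to $\mathrm{sd}_0(\psi^\circ)$ by Step 1. Apply (20) to $\psi_N$, recalling that $\|\psi_N\|_4=O(\log N)$. Since $\psi^\circ$ was arbitrary,
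$$\sigma_N=\mathrm{sd}_0(\psi_N)\le s_++o(1).\tag{21}$$

**Step 3: the bias allowance is negligible.** Put $v=\ell_{\bar x}-\psi_N$ and $\Gamma=\Gamma_{\psi_N}(\bar x)$. By (19), $\|p_{\theta'}-\check p\|\le3r_N+O(r_N^2)$. Hence $\theta'\in\Theta_N$ for large $N$, and $\langle v,p_{\theta'}\rangle\le\Gamma$. The constraint in (3) and the first relation in (19) give
$$2\Gamma-2\varepsilon_N\le2\langle v,p_{\bar\theta}\rangle\le\Gamma+\langle v,p_0\rangle+O(r_N^2\log N).$$
Thus $\Delta_N(\bar x)=\Gamma-\langle v,p_0\rangle=o(N^{-1/2})$. For any other decision,
$$0\le\Delta_N(x)\le\Delta_N(\bar x)+5r_N\|\ell_x-\ell_{\bar x}\|.$$

**Step 4: the limit.** By (S4) and Step 1, $\|\ell_{\widehat x}-\ell_{\bar x}\|$ tends to zero in probability at a polynomial rate. Hence $\Delta_N(\widehat x)=o_{\mathbb P}(N^{-1/2})$. By (16), the scaled excess in (9) is $\sqrt NA_B(V)+o_{\mathbb P}(1)$.

Fix $s'>s_+$ and $0<t'<t$. When $0\le\sigma_N\le s'$, the inequality $s'y\le t'$ implies $\sigma_Ny\le t'$. By (17), (18) and (21), the lower limit in (9) is therefore at least $\mathbb P\{s'(Z_0+C_B)\le t'\}$. Let $s'\downarrow s_+$ and $t'\uparrow t$.

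Finally, let $\widehat x$ be an $r_N$-minimizer of $U^{\mathrm A}_{N,B}$. Comparing it with $\bar x$ in (16) gives, on $\Omega_N$,
$$H(\widehat x,\theta_0)\le H(\bar x,\theta_0)+\Delta_N(\bar x)+r_N=v^\star+O(r_N).\qquad\square$$

### A.8 Proof of Theorem 5

**Part (a).** Take $u\in\mathcal S$ with $\mathbb E_0u^2=1$ and $m=\mathbb E_0[\ell_\star u]>0$. Fix $h>t/m$, and put $\theta_N=\theta(h/\sqrt N)$ along the corresponding path. Differentiability in quadratic mean makes the two sample laws mutually contiguous. Their limit experiment is $\mathcal N(0,1)$ against $\mathcal N(h,1)$. Under either law, in probability,
$$\sqrt N\{H(\widehat x,\theta_N)-H(\widehat x,\theta_0)\}=\langle\ell_{\widehat x},\sqrt N(p_{\theta_N}-p_0)\rangle\to hm>t.$$
Let $\mathcal E_N=\{\sqrt N[\widehat V-H(\widehat x,\theta_0)]\le t\}$. Outside an event of vanishing probability, $\mathcal E_N$ implies that the certificate fails at $\theta_N$. Thus $\limsup\mathbb P_{\theta_N}(\mathcal E_N)\le\Phi(-\kappa_\gamma)$. The Neyman–Pearson lemma gives $\limsup\mathbb P_0(\mathcal E_N)\le\Phi(h-\kappa_\gamma)$. Let $h\downarrow t/m$ and $m\uparrow s_-$.

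For the remaining parts we use an elementary fact. Bounded functions form a dense subspace of $L^2(P_0)$, so they are dense in every closed affine subspace of finite codimension.

**Part (b).** The cone $\mathcal T$ is closed, so the finite-dimensional cone $\mathcal S$ is closed. Let $\psi_0$ be the projection of $\ell_\star$ on $\mathcal S$. Then
$$\mathbb E_0[(\psi_0-\ell_\star)u]\ge0\quad(u\in\mathcal S),\qquad\mathbb E_0[\ell_\star\psi_0]=\mathbb E_0\psi_0^2.$$
The second relation gives $s_-\ge\mathrm{sd}_0(\psi_0)$. Approximate $\psi_0$ by bounded functions having the same inner products with the span of $\mathcal S$. By the first relation, these functions are feasible in (8). Hence $s_+\le\mathrm{sd}_0(\psi_0)\le s_-$.

**Part (c).** Let $k_\mu$ be the component density, and let $\mu_1,\dots,\mu_{K_0}$ be the distinct true means. Let $\mathcal C\subset L^2(P_0)$ be the closed convex cone generated by the functions $k_\mu/p_0-1$. Let $\psi_0$ be the projection of $\ell_\star$ on $\mathcal C$.

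For any finite mixture $p$, the path $(1-t)p_0+tp$ belongs to the model once $K$ is large. Its score is $p/p_0-1\in L^2(P_0)$, and it is differentiable in quadratic mean by dominated convergence. Nonnegative multiples of these scores are dense in $\mathcal C$. Hence $\liminf_Ks_-\ge\mathrm{sd}_0(\psi_0)$.

It remains to show $s_+\le\mathrm{sd}_0(\psi_0)$ for every $K\ge K_0$. Write $\mathbb E_\mu$ for expectation under $k_\mu$. By the projection inequality, $\psi=\psi_0$ satisfies
$$\mathbb E_\mu(\psi-\ell_\star)\ge\mathbb E_0(\psi-\ell_\star)\quad\text{for all }\mu\text{ in the ball}.\tag{22}$$
Any $\psi\in L^4(\nu)$ satisfying (22) has $\langle\psi-\ell_\star,p_\theta-p_0\rangle\ge0$ for all $\theta$, and so is feasible in (8).

The function $k_\mu/p_0$ and its first two derivatives in $\mu$ are bounded in $L^2(P_0)$ on the ball. So $f\mapsto(\mu\mapsto\mathbb E_\mu f)$ is continuous from $L^2(P_0)$ to $C^2$. Choose bounded $\psi_j\to\psi_0$ such that $\mathbb E_\mu(\psi_j-\psi_0)$ and its gradient vanish at each true mean. By Taylor's theorem, there are $\delta_j\to0$ with
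$$|\mathbb E_\mu(\psi_j-\psi_0)|\le\delta_jQ(\mu),\qquad Q(\mu)=\prod_{l\le K_0}|\mu-\mu_l|^2.$$
Here we used $\min_l|\mu-\mu_l|^2\le CQ(\mu)$, which holds because the true means are distinct.

Replacing the monomials of $Q$ by Hermite polynomials gives a polynomial $w$ with $\mathbb E_\mu w=Q(\mu)$. The quantity $\mathbb E_\mu(\psi_j+\delta_jw-\psi_0)$ is then nonnegative, and it vanishes at the true means. Thus $\psi_j+\delta_jw\in L^4(\nu)$ satisfies (22). These functions converge to $\psi_0$ in $L^2(P_0)$, so $s_+\le\mathrm{sd}_0(\psi_0)$. Together with $s_-\le s_+$, this proves (c). □
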